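# Factored DRO with Rare Contexts: Depth and Minimax Rates for Policy Evaluation and Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Factored distributionally robust optimization (Factored-DRO) protects a contextual bandit policy against separate KL shifts in contexts and rewards. Its existing guarantee needs many observations of every context-action pair, and is vacuous once the number of contexts $S$ reaches $\sqrt n$. We give evaluation and learning guarantees for every known distribution on a countable context set, with no lower bound on context masses or reward densities. The error is governed by an explicit quantity that we call the *depth* of a context. For each distribution without large atoms, we prove a lower bound of the same form, with a different constant in one exponent.

When the dual variables are bounded away from zero, the rate $n^{-1/2}$ holds for up to order $n/\log n$ equally likely contexts, and no polynomial rate is possible beyond that order. Over all distributions on $S\lesssim n$ contexts, the minimax rate is $n^{-1/2}+(S/n)e^{-\Theta(\sqrt{\log S})}$. If the context dual variable is unrestricted, it is of exact order $1/(\log(n/S)+\sqrt{\log S})$.

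## 1 Introduction

A policy learned from logged decisions is often deployed after both the population and its response to each action have changed. Mu et al. [2022] introduced Factored-DRO, which gives each change its own KL budget. Their main theorems bound the error of evaluating and optimizing the resulting worst-case value by the largest error over all context-action pairs.

As an example, consider a voter outreach study whose context records precinct, age, household size and voting history. Even a large study sees most such profiles only a few times. A robust reward is a nonlinear function of a profile's reward distribution, so its plug-in estimate is biased, and averaging over profiles does not remove the bias. This raises the question: *how accurately can a robust policy be evaluated and learned when the individual contexts cannot be?*

We make three contributions.

I. We bound the evaluation error and regret for every countable context distribution and every sample size. The bounds use fewer assumptions than those of Mu et al., and are of smaller order wherever theirs apply.

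II. We prove lower bounds for each fixed context distribution without large atoms. They hold for binary rewards, and cover the dependence on the confidence level and the number of policies.

III. We derive the rates stated in the abstract. We also show that, for bounded dual variables, any fixed accuracy is reached with a sample size polynomially smaller than $S$.

## 2 Related Works

Si et al. [2020] and Kallus et al. [2022] study a single KL ball around the joint distribution. For the factored KL objective, the best guarantee we know is that of Mu et al. [2022], recalled in Section 3. Wang et al. [2025] treat reward shift alone, with general contexts and unknown propensities. Their root-$n$ evaluation result assumes that the context-wise dual solutions are estimated at rate $o_P(n^{-1/4})$. For $S$ unrelated, equally likely contexts, this amounts to $S=o(\sqrt n)$. Luong et al. [2026] prove minimax regret bounds for factored optimal-transport sets, which are at least $\sqrt{S/n}$ for equally likely contexts. Li [2026] shows that a single KL layer has a logarithmic worst-case rate when its dual variable is unrestricted.

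Sparse categorical data have also been studied outside DRO. Zeng et al. [2024] bound the minimax error for treatment effects with many discrete covariates and unknown propensities. Tian et al. [2017] learn a population of Bernoulli parameters from a few draws of each. Hernández [2026] finds that consistently estimating the information in a categorical feature needs $S^{1-o(1)}$ samples, the threshold that also appears in Corollary 1(c).

Our proofs adapt several known ideas. Lemma 1 combines sample-split Taylor expansions [Koltchinskii and Li, 2023, Chang and Kuchibhotla, 2026] with the telescoping of unbiased multilevel Monte Carlo [Blanchet and Glynn, 2015], which Wang et al. [2023] apply to KL-robust values. The link between analyticity and exponentially light sample requirements goes back to Nacu and Peres [2005]. Expanding an exponential in estimated moments is the device behind the practical algorithm of Mu et al. We also use rejection replay [Li et al., 2011], truncated means [Bubeck et al., 2013], pessimism [Rashidinejad et al., 2021] and moment matching [Lepski et al., 1999, Wu and Yang, 2016]. Our contribution is the depth and the upper and lower bounds it determines.

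## 3 Preliminaries

The context set $\mathcal X$ is finite or countable, and the action set $\mathcal A$ is finite. We observe $n$ independent records $(X_i,A_i,R_i)$ with $X_i\sim p$, $A_i\sim\pi_0(\cdot|X_i)$ and $R_i\sim P_{X_i,A_i}$. Every $p_x$ is positive. As in the estimators analyzed by Mu et al., $p$ and $\pi_0$ are known.

For a law $P$ on $[0,1]$, let $\rho_\delta(P)=\inf\{\mathbb E_{P'}R: D_{kl}(P'\|P)\le\delta\}$. Fix radii $\delta_c>0$ and $\delta_x\ge0$. The Factored-DRO value of a possibly stochastic policy $\pi$ is

$$V(\pi)=\rho_{\delta_x}\big(\text{law of }v_\pi(X)\big),\qquad v_\pi(x)=\sum_a\pi(a|x)Q(P_{x,a}),\qquad Q=\rho_{\delta_c}.$$

Strong duality [Hu and Hong, 2013, Theorem 1] gives

$$\rho_\delta(P)=\sup_{\lambda>0}G_\delta(P,\lambda),\qquad G_\delta(P,\lambda)=-\frac{\log\mathbb E_Pe^{-\lambda R}+\delta}{\lambda}.\tag{1}$$

The usual dual variable is $\alpha=1/\lambda$. We keep the following hypotheses of Mu et al., with rewards rescaled.

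**Assumption 1** (Bounded rewards and coverage). *Rewards lie in $[0,1]$, and $\pi_0(a|x)\ge\epsilon_\pi>0$ for all $(x,a)$.*

**Assumption 2** (Positive reward dual variable). *For a known $\underline\alpha>0$, each $P_{x,a}$ lies in the class $\mathcal M$ of laws for which $G_{\delta_c}(P,\cdot)$ has a maximizer in $(0,1/\underline\alpha]$.*

We assume nothing about the context dual variable. Write $G_\pi(\lambda)$ for the dual objective of $V(\pi)$, and define

$$\lambda_\pi=\inf\Big\{\Lambda>0:\ V(\pi)=\sup_{0<\lambda\le\Lambda}G_\pi(\lambda)\Big\}\in[0,\infty].$$

This is the reciprocal of the optimal context dual variable, and it equals zero when $\delta_x=0$. Our estimator does not need to know it.

**The prior guarantee:** Let $\underline p=\min_{x,a}p_x\pi_0(a|x)$. Mu et al. also assume that $\mathcal X$ is finite and that reward densities are bounded below. For $n\ge2\log(2|\mathcal X||\mathcal A|/\eta)/\underline p^2$, their Theorems 2 and 3 give, with probability $1-\eta$, an error of

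$$O\left(\frac{e^{1/\underline\alpha}}{\delta_c^2\underline\alpha^2\,\underline p}\sqrt{\frac{\log n\,\log(2|\mathcal X||\mathcal A|/\eta)}{n}}\right).\tag{2}$$

## 4 Policy Evaluation and Learning with Rare Contexts

Fix a finite nonempty set of policies $\Pi_0$ and a failure probability $\eta\in(0,1)$. Put

$$N=n\epsilon_\pi/2,\qquad m_x=Np_x,\qquad t=\log(4|\Pi_0|/\eta).$$

Appendix A specifies the moment estimator used below, and Appendix B contains the proofs.

### 4.1 Policy Evaluation

#### 4.1.1 First DRO, Reward Shift

We first write the robust reward as a series whose $k$th term can be estimated without bias from $k$ rewards.

**Lemma 1** (Series for the robust reward). *There are $\gamma\in(0,1]$, $B_0\ge1$, numbers $a_k\ge0$ and functions $h_k:[0,1]^k\to\mathbb R$, depending only on $(\underline\alpha,\delta_c)$, such that for every $P\in\mathcal M$,*

$$Q(P)=\sum_{k\ge1}\mathbb E_{P^{\otimes k}}h_k,\qquad \mathbb E_{P^{\otimes k}}h_k^2\le a_k^2,\qquad \sum_{k\ge1}a_ke^{\gamma k}\le B_0.$$

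*Proof sketch.* The map $Q$ is holomorphic in the moment sequence of $P$. We telescope its Taylor polynomials around increasingly accurate pilot estimates.

#### 4.1.2 Second DRO, Context Shift

The average of the $k$th term over a group of contexts can be estimated if enough members of the group receive $k$ records, even when most receive none. The next definition identifies where this fails.

**Definition** (Depth). *Let $F(x)=\sum_{y:\,p_y\le p_x}p_y$. For integers $k\ge1$, let*

$$\mathcal X_k=\Big\{x:\ m_x\le k\ \text{ and }\ \frac{F(x)}{p_x}\Big(\frac{m_x}{k}\Big)^k\le t\Big\}.$$

*The depth of $x$ is $D(x)=\min\{k:x\in\mathcal X_k\}$. For $c>0$, put*

$$U_c=\sum_xp_xe^{-cD(x)}.$$

The ratio $F(x)/p_x$ is an effective number of contexts as rare as $x$. Up to a factor $e^{O(k)}$, the quantity $(m_x/k)^k$ is the chance that one of them supplies $k$ usable records. Thus $D(x)$ is roughly the largest number of repeats that several such contexts will supply.

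Let $M_j(\pi)=\mathbb E\,v_\pi(X)^j$.

**Lemma 2** (Moment estimation). *Let $c=\gamma/8$ and*

$$\mathcal E=\sqrt{t/N}+U_c.$$

*There is $B\ge2$, depending only on $(\underline\alpha,\delta_c)$, such that the estimates of Appendix A satisfy, with probability at least $1-\eta/2$,*

$$|\hat M_j(\pi)-M_j(\pi)|\le B^j\mathcal E\qquad\text{for all }j\ge1,\ \pi\in\Pi_0.$$

We use these moments to bound $\mathbb Ee^{-\lambda v_\pi(X)}$ from above, and insert the bound into (1):

$$\hat Z_\pi(\lambda)=\max\Big\{e^{-\lambda},\ 1+\sum_{j\ge1}\frac{(-\lambda)^j}{j!}\hat M_j(\pi)+\mathcal E(e^{B\lambda}-1)\Big\},$$

$$\hat V_{\rm mom}(\pi)=\sup_{\lambda>0}\ -\frac{\log\hat Z_\pi(\lambda)+\delta_x}{\lambda}.$$

For finite $\mathcal X$ we also form a plug-in estimate $\hat V_{\rm pl}$. It replaces each $Q(P_{x,a})$ in $V$ by $\sup_{0<\lambda\le1/\underline\alpha}G_{\delta_c}(\hat P_{x,a},\lambda)$, where $\hat P_{x,a}$ is the empirical reward law (any law on $[0,1]$ for an empty cell). Let

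$$\beta=e^{1/\underline\alpha}\sqrt{\frac{2\log(4|\mathcal X||\mathcal A|/\eta)}{n\underline p}},$$

with $\beta=\infty$ for infinite $\mathcal X$. Our estimator is

$$\hat V(\pi)=\max\{0,\ \hat V_{\rm pl}(\pi)-\beta,\ \hat V_{\rm mom}(\pi)\},$$

where the second entry is omitted for infinite $\mathcal X$ and the third for $\pi\notin\Pi_0$.

**Theorem 1** (Convergence of policy evaluation). *Under Assumptions 1 and 2, there is $C$, depending only on $(\underline\alpha,\delta_c)$, such that the following holds for every $n$ with probability at least $1-\eta$. Every policy satisfies $0\le V(\pi)-\hat V(\pi)\le2\beta$, and every $\pi\in\Pi_0$ satisfies*

$$V(\pi)-\hat V(\pi)\le\operatorname{err}(\pi):=\min\left\{Ce^{C\lambda_\pi}\mathcal E,\ \ \frac{C(1+\delta_x)}{\log(2+1/\mathcal E)},\ \ 2\beta\right\}.\tag{3}$$

*Proof sketch.* The dual objective is underestimated by at most $2B\mathcal Ee^{(B+1)\lambda}$. The first two bounds follow by taking $\lambda$ near $\lambda_\pi$ and of order $\log(1/\mathcal E)$, respectively.

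The first two terms of (3) are the main result. The third comes from a routine analysis of the plug-in estimate. Since $\underline\alpha\le1/\delta_c$, it alone is smaller than (2) by a factor of order at least $\sqrt{\log n/\underline p}$.

### 4.2 Policy Learning

Let $\Pi\supseteq\Pi_0$ be a policy class. Let $\pi^*$ and $\hat\pi$ maximize $V$ and $\hat V$ over $\Pi$. We assume that the maximizers exist.

**Theorem 2** (Convergence of policy learning). *Let $\zeta=\min_{\pi\in\Pi_0}\sup_x\mathrm{TV}(\pi(\cdot|x),\pi^*(\cdot|x))$. Under Assumptions 1 and 2, with probability at least $1-\eta$,*

$$V(\pi^*)-V(\hat\pi)\le V(\pi^*)-\hat V(\hat\pi)\le\min\{2\beta,\ \operatorname{err}(\pi^*)+\zeta\}.$$

For a finite class, take $\Pi_0=\Pi$, so that $\zeta=0$. For softmax policies with $d$ bounded parameters and bounded features, a parameter grid gives $\zeta\le1/N$ and $\log|\Pi_0|=O(d\log(dN))$. Only the optimal policy's context dual variable enters the bound.

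## 5 Lower Bounds

Fix $p$, and call $\Delta$ *unavoidable* if there are a logging policy satisfying Assumption 1 and two deterministic policies $\pi_1,\pi_2$ with the following property. Every estimator of $V(\pi_1)$ has error at least $\Delta$, and every rule choosing between $\pi_1$ and $\pi_2$ has regret at least $\Delta$, with probability greater than $\eta$ on some instance with binary rewards satisfying Assumption 2.

**Theorem 3** (Lower bounds for each context distribution). *Let $\kappa=e^{-\delta_x}/8$. There are positive $\alpha_0,\Lambda_0,c',C'$, depending only on the radii, such that the following hold whenever $\underline\alpha\le\alpha_0$, $\epsilon_\pi\le1/3$, $t\le N$ and $\max_xp_x\le\kappa$. In (i)–(iii), take $\eta\le1/16$ and $t=\log(8/\eta)$.*

*(i) The error $c'(\sqrt{t/N}+U_{C'})$ is unavoidable, even when $\lambda_{\pi_1},\lambda_{\pi_2}\le\Lambda_0$.*

*(ii) If $\delta_x>0$ and $U_{C'}\ge C't/N$, then $c'/\log(1/U_{C'})$ is unavoidable.*

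*(iii) If $\delta_x>0$, then $c'\min\{1,\sqrt{t/m_x}\}/\log(1/p_x)$ is unavoidable for each context $x$.*

*(iv) Let $t$ instead be a positive integer with $\max_xp_x\le\kappa/t$. There are a logging policy and a class of at most $2^t$ policies such that every learner has regret at least $c'(\sqrt{t/N}+U_{C'})$, with probability at least $1/64$, on some binary-reward instance satisfying both assumptions and $\max_\pi\lambda_\pi\le\Lambda_0$.*

*Proof sketch.* We draw the Bernoulli means on $\mathcal X_k$ from one of two priors that share order $k$ moments. The data rarely contain enough repeats to distinguish the priors. A branch point of the robust reward allows their values to differ by $p(\mathcal X_k)e^{-O(k)}$.

Parts (i) and (iv) match the first term of (3), up to the constant in the exponent of $U$. Part (iii) matches the third term up to logarithms.

Where it applies, part (ii) matches the second term up to a constant factor. Indeed, we may take $C'\ge1$, and Jensen's inequality gives $U_c\le U_{C'}^{c/C'}$. The hypothesis of (ii) then gives $\mathcal E\le2U_{C'}^{c/C'}$.

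## 6 Examples

### 6.1 Results

Fix the radii, $\underline\alpha\le\alpha_0$, $\eta\le1/16$ and a finite $\Lambda\ge\Lambda_0$. Constants in this section may depend on these values. Let $\epsilon_\pi\le1/3$.

Write $\mathfrak R_\Lambda(p)$ for the best accuracy attainable with probability $1-\eta$, uniformly over problems that satisfy both assumptions and have $\lambda_\pi\le\Lambda$. Write $\mathfrak R_\infty(p)$ when $\lambda_\pi$ is unrestricted. The results below hold both for evaluating one policy and for choosing between two.

**Corollary 1.** *There is a constant $S_0$ such that the following hold for $S\ge S_0$.*

*(a) If $S\le N$, then*

$$\sup_{p:\,|\mathcal X|=S}\mathfrak R_\Lambda(p)\asymp\frac1{\sqrt N}+\frac SN\,e^{-\Theta(\sqrt{\log S})}.$$

*If also $\delta_x>0$, then*

$$\sup_{p:\,|\mathcal X|=S}\mathfrak R_\infty(p)\asymp\frac1{\log(N/S)+\sqrt{\log S}}.$$

*(b) If $N\min_xp_x\ge(\log N)/(2c)$, then $\mathfrak R_\Lambda(p)=O(N^{-1/2})$. If $p$ is uniform, $N\to\infty$ and $N/S=o(\log N)$, then $\mathfrak R_\Lambda(p)\ge N^{-o(1)}$.*

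*(c) For a large enough constant $C$, every $p$ on $S$ points and every $\epsilon\le1/2$, we have $\mathfrak R_\Lambda(p)\le\epsilon$ whenever*

$$N\ge C\big(\epsilon^{-2}+\epsilon^{-1}kS^{1-1/k}\big),\qquad k=\lceil C\log(1/\epsilon)\rceil.$$

*If $p$ is uniform, $N\to\infty$ and $S\ge N^{1+a}$ for a fixed $a>0$, then $\mathfrak R_\Lambda(p)$ stays bounded away from zero.*

### 6.2 Discussion

**The cost of robustness.** Without shifts, inverse propensity weighting has error $O(N^{-1/2})$ for any number of contexts. For equally likely contexts and bounded $\lambda_\pi$, part (b) shows that robustness preserves this rate precisely up to $S\asymp N/\log N$. This includes pure reward shift, $\delta_x=0$. By comparison, (2) grows at least linearly in $S$.

**Limitations.** We do not identify the best constant in the exponent of $U$, or the optimal dependence on $\underline\alpha$ and $\lambda_\pi$. The constants in Lemma 1 come from compactness, and the estimator has not been tested empirically. Knowledge of $p$ and $\pi_0$ is used throughout.

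## 7 Conclusion

A factored robust value can be estimated accurately without estimating the robust reward of any single context accurately. What matters is how many repeats the data supply among contexts of comparable rarity. The depth measures this, and gives upper and lower bounds of the same form for evaluation and learning.

## A Algorithm

With the numbers $a_k$ of Lemma 1, define

$$a_{j,k}=\sum_{k_1+\dots+k_j=k}\ \prod_{i=1}^ja_{k_i},\qquad\text{so that}\qquad a_{j,k}\le B_0^je^{-\gamma k}.\tag{4}$$

Draw $n'\sim\mathrm{Poi}(n/2)$. If $n'>n$, return $\hat M_j=0$ for all $j$. Otherwise keep the first $n'$ records. For each $\pi\in\Pi_0$ and each $(j,k)$ with $a_{j,k}>0$, run the following steps on those records.

1. **Form slots.** Ignore the contexts in $\mathcal X_{4k}$. Split each remaining context $x$ into $\max\{1,\lfloor m_x/(2k)\rfloor\}$ slots of equal mass, and assign its records to them independently and uniformly. For a slot $y$ of mass $p_y$, let $\omega_y=\Pr(\mathrm{Poi}(Np_y)\ge k)$.

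2. **Draw requests.** Independently in each slot of context $x$, draw $(k_1,\dots,k_j)$ summing to $k$ with probability $\prod_ia_{k_i}/a_{j,k}$. Draw $j$ independent actions from $\pi(\cdot|x)$. Request $k_i$ rewards for the $i$th action, for $i=1,\dots,j$ in turn.

3. **Replay.** Read the slot's records in order. If the current request is for action $a$, accept a record with that action with probability $\epsilon_\pi/\pi_0(a|x)$. Reject records with other actions.

4. **Score.** If all $k$ requests are filled, evaluate each $h_{k_i}$ on its own rewards and set
$$\xi_y=\frac{p_y}{\omega_y}\,a_{j,k}\prod_{i=1}^j\frac{h_{k_i}}{a_{k_i}}.$$
Otherwise set $\xi_y=0$.

5. **Clip.** Let $\sigma_{j,k}^2=a_{j,k}^2(8k/N+4U_c^2/t)$. Clip each $\xi_y$ at $\pm\sigma_{j,k}/\sqrt{t+j+k}$, and let $T_{j,k}$ be the sum of the clipped scores.

Return $\hat M_j(\pi)$, the projection of $\sum_kT_{j,k}$ onto $[0,1]$. Only nonempty slots and orders $k\le n$ contribute.

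## B Proofs

### B.1 Results Used from Prior Work

We use the Hoeffding, McDiarmid and Chernoff inequalities, the implicit function theorem in complex Banach spaces, and the following facts.

**(F1) Bernstein's inequality** [Boucheron et al., 2013]. A sum of independent centered variables, each bounded by $b$ and with total variance at most $\sigma^2$, exceeds $\sigma\sqrt{2u}+2bu/3$ in absolute value with probability at most $2e^{-u}$. This and the other concentration bounds extend to our countable sums by taking limits.

**(F2) DKW inequality** [Massart, 1990]. An empirical distribution function based on $m$ draws has uniform error above $s$ with probability at most $2e^{-2ms^2}$.

**(F3) Cauchy estimates and polarization** [Mujica, 1986]. Let $g$ be holomorphic with $|g|\le K$ on a ball $\mathbb B(z,s)$ of a complex Banach space. Its $i$th homogeneous Taylor term at $z$ has norm at most $Ks^{-i}$. The symmetric multilinear form $D^ig(z)/i!$ has norm at most $K(e/s)^i$.

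**(F4) Two-constants theorem** [Ransford, 1995]. Let $\Omega\subset\mathbb C$ be a bounded domain containing a nondegenerate compact segment $J$ and a point $u_*$. There is $\omega\in(0,1]$ such that $|g(u_*)|\le\|g\|_J^\omega\|g\|_\Omega^{1-\omega}$ for all bounded holomorphic $g$ on $\Omega$. The norms are suprema.

**(F5) Polynomial approximation** [Trefethen, 2013]. A polynomial of degree at most $L$ that is bounded by one on an interval is bounded by $C^L$ on any fixed bounded subset of $\mathbb C$. Functions holomorphic and uniformly bounded on a fixed neighborhood of the interval have uniformly geometrically decaying Chebyshev coefficients.

**(F6) Testing** [Tsybakov, 2009]. Call $1-\mathrm{TV}(P,P')$ the *overlap* of two laws. The two error probabilities of any test sum to at least the overlap, and the overlap is at least $\frac12e^{-D_{kl}(P\|P')}$.

We also need an elementary property of (1). Let $Z(\lambda)=\mathbb E_Pe^{-\lambda R}$, and let $P_\lambda$ be the tilt of $P$ by $e^{-\lambda R}$. Put $H=\lambda Z'/Z-\log Z=D_{kl}(P_\lambda\|P)$. Differentiation gives

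$$\partial_\lambda G_\delta=(\delta-H)/\lambda^2,\qquad H'=\lambda\operatorname{Var}_{P_\lambda}(R),\qquad H(0)=0.\tag{5}$$

For $\delta>0$, the maximizers of $G_\delta$ are therefore the positive roots of $H=\delta$. In particular, $P\in\mathcal M$ if and only if $H(1/\underline\alpha)\ge\delta_c$. Since $H(\lambda)\le\lambda$, this forces $\underline\alpha\le1/\delta_c$.

### B.2 Properties of the Depth

Write $u_k=p(\mathcal X_k)$.

**Lemma 3.** *The sets $\mathcal X_k$ increase with $k$. If $x\in\mathcal X_k$ and $p_y\le p_x$, then $y\in\mathcal X_k$. Moreover, for every $c>0$,*

$$\sum_{x\in\mathcal X_k}(m_x/k)^k\le t,\qquad F(x)\le u_{D(x)},\qquad \max_ke^{-ck}u_k\le U_c\le\sum_ke^{-ck}u_k.\tag{6}$$

*Proof.* The quantity $(m/k)^k$ decreases in $k$ for $k\ge m$, and $F(x)p_x^{k-1}$ is nondecreasing in $p_x$. These facts give the first two claims, and hence $F(x)\le u_{D(x)}$.

If $x$ has the largest mass in $\mathcal X_k$, then

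$$\sum_{y\in\mathcal X_k}(m_y/k)^k\le\sum_{y\in\mathcal X_k}\frac{p_y}{p_x}(m_x/k)^k=\frac{F(x)}{p_x}(m_x/k)^k\le t.$$

The bounds on $U_c$ follow from $u_k=\Pr(D(X)\le k)$. $\square$

### B.3 Proof of Lemma 1

**A holomorphic extension.** Let $\phi(R)=((R/2)^j)_{j\ge1}\in\ell^2$, and call $z(P)=\mathbb E_P\phi(R)$ the moment vector of $P$. Any two moment vectors are within distance $1/\sqrt3$. On complex $\ell^2\times\mathbb C$, the function

$$Z(z,\lambda)=1+\sum_{j\ge1}(-2\lambda)^jz_j/j!$$

is holomorphic, and $Z(z(P),\lambda)=\mathbb E_Pe^{-\lambda R}$. Define $G_{\delta_c}$ and $H$ from this $Z$ using the principal logarithm. By (5), $\mathcal M$ is weakly closed. The map $P\mapsto z(P)$ is continuous from the weak topology to the norm topology, so $\mathcal Z=z(\mathcal M)$ is compact.

Every $P\in\mathcal M$ is nondegenerate, so $H'>0$ at its root. The implicit function theorem gives a holomorphic root $\lambda(z)$ of $H=\delta_c$ on a ball around $z(P)$. By local uniqueness and conjugation symmetry, this root is real and positive for real $z$. By (5), $G_{\delta_c}(z,\lambda(z))$ equals $Q(P')$ at every moment vector $z(P')$ in the ball.

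By compactness, there are $r\in(0,1]$ and $K\ge1$ such that each $\mathbb B(z,2r)$ with $z\in\mathcal Z$ carries such a function, bounded by $K$ and real at real points.

These functions agree on overlaps. If two of the balls meet, the midpoint $z_*$ of their centers is a moment vector lying in both. The difference of the two functions vanishes at $z_*+\sum_iw_i(\phi(R_i)-z_*)$ for any finitely many $R_i\in[0,1]$ and all small $w_i\ge0$. Hence it vanishes for all small complex $w_i$.

The span of these directions contains every $\phi(R)$, since $\phi(0)=0$. The span is dense, because a vector orthogonal to it defines a power series vanishing on $[0,1]$. So the difference vanishes near $z_*$, and thus on the whole convex overlap.

We obtain one holomorphic function $f$ on the $2r$-neighborhood of $\mathcal Z$, with $|f|\le K$ and $f(z(P))=Q(P)$.

**Random Taylor polynomials.** Put $s=r/8$. Choose an integer $b$ with $\sqrt b\ge2e/s$ and $e^{-bs^2/2}\le(r/12)^2$. Let $\hat z_l$ be the average of $\phi$ over the first $bl$ rewards. If $\operatorname{dist}(\hat z_l,\mathcal Z)<r$, let $g_l$ be the degree-$l$ Taylor polynomial of $f$ at $\hat z_l$. Otherwise let $g_l=0$. Set $g_0=0$.

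Fix $P\in\mathcal M$, and write $z=z(P)$ and $e_l=\sup_{\mathbb B(z,s)}|g_l-f|$. If $\|\hat z_l-z\|\le s$, then $\mathbb B(z,s)\subset\mathbb B(\hat z_l,r/4)$, and (F3) gives $e_l\le K4^{-l}$. In all cases $\mathbb B(z,s)\subset\mathbb B(\hat z_l,1)$, so

$$e_l\le K+K(l+1)r^{-l}\le K(3/r)^l.$$

We have $\mathbb E\|\hat z_l-z\|\le(bl)^{-1/2}\le s/2$. McDiarmid's inequality therefore gives $\Pr(\|\hat z_l-z\|>s)\le e^{-bls^2/2}\le(r/12)^{2l}$. Consequently,

$$\|e_l\|_{L^2}\le2K4^{-l}\qquad(l\ge0).\tag{7}$$

**Unbiased differences.** A polynomial $g$ of degree at most $l$ has a unique symmetric multi-affine form $g^\flat$ in $l$ arguments whose diagonal is $g$. For any center $z$, it equals

$$g^\flat(y_1,\dots,y_l)=\sum_{i=0}^l\binom li^{-1}\sum_{J\subset[l],\,|J|=i}\frac{D^ig(z)}{i!}\big[(y_u-z)_{u\in J}\big].$$

Split rewards $bl+1,\dots,2bl$ into $l$ blocks of size $b$, and let $Y_1,\dots,Y_l$ be the block averages of $\phi$. Define

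$$h_{2bl}=(g_l-g_{l-1})^\flat(Y_1,\dots,Y_l).$$

This function does not depend on $P$. The $Y_u$ are independent, with mean $z$ and $\mathbb E\|Y_u-z\|^2\le1/b$. Given the first $bl$ rewards, $h_{2bl}$ therefore has mean $g_l(z)-g_{l-1}(z)$. By (F3), its conditional $L^2$ norm is at most

$$(e_l+e_{l-1})\sum_{i\ge0}\Big(\frac e{s\sqrt b}\Big)^i\le2(e_l+e_{l-1}).$$

By (7), $\|h_{2bl}\|_{L^2}\le a_{2bl}:=20K4^{-l}$, and the means telescope to $\lim_l\mathbb Eg_l(z)=Q(P)$. Set $h_k=a_k=0$ for all other $k$. The lemma holds with $\gamma=(\log2)/(2b)$ and $B_0=20K$. $\square$

### B.4 Proof of Lemma 2

If $t>N/3$, then $B^j\mathcal E>1$ and the claim is trivial. Otherwise $\Pr(n'>n)\le e^{-n/6}\le e^{-t}$. At this cost in probability, we may analyze the algorithm with an unlimited supply of records. The slots then have independent Poisson record counts.

**Means.** Define

$$\Delta_k(x)=\sum_a\pi(a|x)\,\mathbb E_{P_{x,a}^{\otimes k}}h_k,\qquad \Delta_{j,k}(x)=\sum_{k_1+\dots+k_j=k}\ \prod_i\Delta_{k_i}(x).$$

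By Lemma 1, $v_\pi(x)^j=\sum_k\Delta_{j,k}(x)$ and $|\Delta_{j,k}(x)|\le a_{j,k}$.

Whatever action $a$ is requested, the next record is accepted with probability exactly $\epsilon_\pi$, and an accepted reward has law $P_{x,a}$. So the requests are filled with probability $\omega_y$, independently of which requests were drawn. Given that they are filled, the accepted rewards are independent draws from the requested laws. Hence, for fixed $(\pi,j,k)$, the scores are independent and

$$\mathbb E\xi_y=p_y\Delta_{j,k}(x),\qquad \mathbb E\xi_y^2\le a_{j,k}^2\,p_y^2/\omega_y.$$

**Second moments.** We have $\Pr(\mathrm{Poi}(m)\ge k)=\Pr(\mathrm{Gamma}(k,1)\le m)$. By Markov's inequality, this is at least $1/2$ for $m\ge2k$. Its ratio to $m^k$ is $\int_0^1s^{k-1}e^{-ms}ds/(k-1)!$, which decreases in $m$. Thus

$$\omega_y\ge\tfrac12\min\{1,Np_y/(2k)\}^k.$$

A context with $m_x\ge2k$ has slots with $2k\le Np_y<4k$. Together, these slots contribute at most $8k/N$ to $\sum_yp_y^2/\omega_y$.

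A retained context with $m_x<2k$ has one slot. Put $d=D(x)-1\ge4k$. Then $m_x<d/2$ and $x\notin\mathcal X_d$, so

$$\Big(\frac{2k}{m_x}\Big)^k\le\Big(\frac d{2m_x}\Big)^d\le2^{-d}\,\frac{F(x)}{tp_x}.$$

By (6), $F(x)\le e^{cD(x)}U_c$. Since $2c\le\log2$, these contexts contribute at most

$$\frac4t\sum_x2^{-D(x)}p_xF(x)\le\frac{4U_c}t\sum_xp_xe^{-cD(x)}=\frac{4U_c^2}t.$$

Therefore $\sum_y\mathbb E\xi_y^2\le\sigma_{j,k}^2$.

**Deviations.** Let $u=t+j+k$. Clipping at $\sigma_{j,k}/\sqrt u$ changes the total mean by at most $\sigma_{j,k}\sqrt u$. By (F1) and $t\ge1$, with probability at least $1-2e^{-u}$,

$$\Big|T_{j,k}-\sum_y\mathbb E\xi_y\Big|\le4\sigma_{j,k}\sqrt u\le4a_{j,k}\sqrt{8k(1+j+k)}\;\mathcal E.$$

The failure probabilities sum over $(\pi,j,k)$ to at most $|\Pi_0|e^{-t}$. Including the event $n'>n$, the total is at most $\eta/2$.

The ignored contexts add an error of at most $a_{j,k}u_{4k}\le a_{j,k}e^{\gamma k/2}U_c$. Using (4),

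$$|\hat M_j-M_j|\le B_0^j\,\mathcal E\sum_{k\ge1}e^{-\gamma k}\Big(e^{\gamma k/2}+4\sqrt{8k(1+j+k)}\Big).$$

The sum is at most $C_\gamma\sqrt j$, so the right side is at most $B^j\mathcal E$ for a suitable $B$. $\square$

### B.5 Proofs of Theorems 1 and 2

**The plug-in estimate.** Apply (F2) conditionally on a cell's binomial count. For $s\le1$, the cell's distribution function has uniform error above $s$ with probability at most

$$2\exp\big(-n\underline p(1-e^{-2s^2})\big)\le2e^{-n\underline ps^2/2}.$$

For $s>1$ that probability is zero. With probability at least $1-\eta/2$, every cell therefore has error at most $s=\beta e^{-1/\underline\alpha}$.

Integration by parts shows that the true and empirical values of $\mathbb Ee^{-\lambda R}$ then differ by at most $\lambda s$. Both are at least $e^{-\lambda}$, so the dual objectives differ by at most $e^\lambda s\le\beta$ for $\lambda\le1/\underline\alpha$. The outer infimum is 1-Lipschitz in the sup norm. Thus $|\hat V_{\rm pl}(\pi)-V(\pi)|\le\beta$ for every $\pi$.

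**The moment estimate.** Let $\pi\in\Pi_0$ and $Z_\pi(\lambda)=\mathbb Ee^{-\lambda v_\pi(X)}\ge e^{-\lambda}$. On the event of Lemma 2,

$$Z_\pi(\lambda)\le\hat Z_\pi(\lambda)\le Z_\pi(\lambda)+2\mathcal E(e^{B\lambda}-1)\qquad\text{for all }\lambda>0.$$

So $0\le\lambda^{-1}\log(\hat Z_\pi/Z_\pi)\le2B\mathcal Ee^{(B+1)\lambda}$. For every $\Lambda>0$, it follows that

$$\sup_{0<\lambda\le\Lambda}G_\pi(\lambda)-2B\mathcal Ee^{(B+1)\Lambda}\ \le\ \hat V_{\rm mom}(\pi)\ \le\ V(\pi).\tag{8}$$

Letting $\Lambda\downarrow\lambda_\pi$ gives the first term of (3).

By Jensen's inequality, $-\lambda^{-1}\log Z_\pi(\lambda)$ is nonincreasing. The supremum in (8) is therefore at least $V(\pi)-\delta_x/\Lambda$. If $\mathcal E<1/2$, take $\Lambda=\log(1/\mathcal E)/(2B+2)$. The error is then at most

$$2B\sqrt{\mathcal E}+\frac{(2B+2)\delta_x}{\log(1/\mathcal E)},$$

which gives the second term of (3). If $\mathcal E\ge1/2$, that term is at least one for $C\ge\log4$, while $V-\hat V\le1$. This proves Theorem 1.

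**Learning.** On the same events, $V(\hat\pi)\ge\hat V(\hat\pi)\ge\hat V(\pi)$ for every $\pi\in\Pi$. Taking $\pi=\pi^*$ gives the bound $2\beta$. Next take the $\pi\in\Pi_0$ that attains $\zeta$. Then $|v_\pi-v_{\pi^*}|\le\zeta$, so $|G_\pi-G_{\pi^*}|\le\zeta$ at every $\lambda$. Substitute this into (8) and choose $\Lambda$ as above, with $\pi^*$ in place of $\pi$. This proves Theorem 2. $\square$

### B.6 Two Priors with Matching Moments

In this subsection and the next, constants depend only on the radii. We write $[\theta]$ for the point mass at $\theta$.

For $1-e^{-\delta_c}<\theta<1$, let $q(\theta)=Q(\mathrm{Ber}(\theta))$. It is the unique root in $(0,\theta)$ of $D_{kl}(\mathrm{Ber}(q)\|\mathrm{Ber}(\theta))=\delta_c$. By the implicit function theorem, $q$ is real-analytic and $q'>0$. The maximizer in (1) is $\log\frac{\theta(1-q)}{q(1-\theta)}$.

Fix $\theta_-<\theta_0<\theta_+$ in this range, and let $I=[\theta_0,\theta_+]$ and $h=q(\theta_0)-q(\theta_-)>0$. Choose $\alpha_0$ so that every Bernoulli law with mean in $[\theta_-,\theta_+]$ satisfies Assumption 2. Choose $\Lambda_0$ so large that

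$$\frac{\kappa}{\kappa+e^{-\Lambda_0h}}\,\log\frac1{2\kappa}-\log2\ge\delta_x.\tag{9}$$

This is possible because $\log(1/(2\kappa))=\delta_x+\log4$. Finally, put $\psi_\lambda=(1-e^{-\lambda q})/\lambda$ for $\lambda>0$, and $\psi_0=q$.

**Lemma 4.** *Let $\mu_0$ be the arcsine law on $I$. There is $C$ such that, for each $\lambda\in[0,\Lambda_0]$ and each integer $L\ge1$, some law $\mu_1$ on $I$ has the same moments of order less than $L$ as $\mu_0$ and satisfies*

$$\int\psi_\lambda\,d(\mu_1-\mu_0)\ge e^{-CL}.$$

*Proof.* We first continue $q$ halfway around $\theta=1$. Put $\theta=1-e^{-u}$ and $s=1-q$. The equation defining $q$ becomes

$$su+s\log s+(1-s)\log(1-s)-(1-s)\log(1-e^{-u})=\delta_c.\tag{10}$$

Consider the half-strip $\operatorname{Re}u>R$, $|\operatorname{Im}u|<4$. Write $s=w/u$ with $|w-\delta_c|\le\delta_c/2$. For large $R$ we have $\operatorname{Re}s>0$, and the terms after $su$ in (10) are holomorphic and tend to zero uniformly as $R\to\infty$.

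For large $R$, Rouché's theorem gives a unique simple root $w(u)$ in this disk, and it is holomorphic in $u$. For real $u$ it is real by uniqueness, and $s\ge\delta_c/(2u)>e^{-u}$. So $1-s<\theta$, and $1-s$ is the original root $q$.

Thus $s(u)$ extends boundedly to a bounded domain $\Omega$ that contains the segment corresponding to $I$ and the point $u_*=R+1+i\pi$. For $\Omega$, take a thin neighborhood of the path that follows the real axis to $R+1$ and then rises to $u_*$.

At $u_*$, the value $\theta=1+e^{-R-1}$ is real. But $s(u_*)$ is not real, since otherwise the imaginary part of (10) would read $\pi s=0$. Taking $R$ large enough that $|s(u_*)|\le1/\Lambda_0$, we get

$$|\operatorname{Im}\psi_\lambda|\ge c_0:=\tfrac12e^{-\Lambda_0}|\operatorname{Im}s(u_*)|>0\quad\text{at }u_*,\quad\text{for all }\lambda\in[0,\Lambda_0].$$

Suppose a real polynomial $g$ of degree less than $L$ approximates $\psi_\lambda$ on $I$ within $\epsilon\le1$. By (F5), $g(1-e^{-u})-\psi_\lambda$ is bounded by $C^L$ on $\Omega$. Its modulus at $u_*$ is at least $c_0$, because $g$ is real there. Now (F4) gives $c_0\le\epsilon^\omega C^L$. Hence $\epsilon\ge e^{-CL}$, with a new constant $C$.

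Expand $\psi_\lambda=\sum_jb_jT_j$ in Chebyshev polynomials on $I$. Truncating the series and using (F5),

$$e^{-CL}\le\sum_{j\ge L}|b_j|\le\max_{j\ge L}|b_j|^{1/2}\sum_j|b_j|^{1/2}\le C\max_{j\ge L}|b_j|^{1/2}.$$

For a maximizing $j$, take $d\mu_1=(1+\operatorname{sign}(b_j)T_j)\,d\mu_0$. By orthogonality, this is a probability law with the required moments, and the integral in the lemma equals $|b_j|/2$. $\square$

### B.7 Proof of Theorem 3

Use three actions, logged with probabilities $\epsilon_\pi,\epsilon_\pi,1-2\epsilon_\pi$. Policy $\pi_a$ always plays action $a$, for $a=1,2$. Action 1 has Bernoulli mean $\theta_x$ in context $x$, and action 3 always has mean $\theta_0$. Note that $n\ge6N\ge6t$.

**Reduction to testing.** For (i)–(iii), it suffices to find a number $\bar V$ and two priors on $(\theta_x)$ with these properties:

- The resulting data laws have overlap at least $e^{-t/4}-e^{-t}$.
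- $V(\pi_1)\le\bar V-\Delta$ under one prior and $V(\pi_1)\ge\bar V+\Delta$ under the other, each with probability at least $1-2e^{-t}$.

We give action 2 fixed rewards with $V(\pi_2)=\bar V$. An estimator or selection rule with error below $\Delta$ then yields a test of the priors. By (F6), its failure probability on some instance is at least $(e^{-t/4}-5e^{-t})/2$. This exceeds $8e^{-t}=\eta$, since $t\ge\log128$. For two point priors, a KL divergence of at most $t/10$ between the data laws gives the required overlap.

**Overlap from matching moments.** Let $\mathcal B\subset\mathcal X_k$ and $L=16k$. Under prior $i\in\{0,1\}$, draw $(\theta_x)_{x\in\mathcal B}$ independently from $\mu_i$, where $\mu_0$ and $\mu_1$ share all moments of order less than $L$. Keep all other means fixed.

With $\mathrm{Poi}(2n)$ records, the counts for action 1 are independent $\mathrm{Poi}(4m_x)$ variables. For $x\in\mathcal B$,

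$$\Pr(\mathrm{Poi}(4m_x)\ge L)\le(4em_x/L)^L\le\tfrac18(m_x/k)^k.$$

The two data laws agree on the event that all these counts are below $L$, because each likelihood factor is then a polynomial in $\theta_x$ of degree less than $L$. Overlap is nonincreasing in the sample size, and $\Pr(\mathrm{Poi}(2n)<n)\le e^{-n/4}$. So for $n$ records,

$$\text{overlap}\ge\exp\Big(-\tfrac14\sum_{x\in\mathcal B}(m_x/k)^k\Big)-e^{-n/4}\ge e^{-t/4}-e^{-t}.\tag{11}$$

**Choice of $k$.** For a large constant $C_1$, let $k$ maximize $u_ke^{-C_1k}$, and call the maximum $w$. Put $C'=C_1+1$. By (6), $U_{C'}\le w$. Also $\sum_{x\in\mathcal X_k}p_x^2\le ku_k/N$. If $w\ge C_1t/N$, then

$$\sqrt{tku_k/N}\le u_ke^{-(C_1-1)k/2}/\sqrt{C_1}.\tag{12}$$

**Part (i).** Add contexts in decreasing order of mass to a set $\mathcal X_-$ until $p(\mathcal X_-)\in[\kappa,2\kappa]$. We use instances with $\theta_x=\theta_-$ on $\mathcal X_-$ and $\theta_x\in I$ elsewhere.

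Consider any law $\nu$ on $\{\theta_-\}\cup I$ with mass $p(\mathcal X_-)$ at $\theta_-$. Let $\mathcal V(\nu)$ be $\rho_{\delta_x}$ of the law of $q(\theta)$ under $\nu$. Tilting $\nu$ by $e^{-\Lambda_0q}$ gives $\theta_-$ mass at least $\kappa/(\kappa+e^{-\Lambda_0h})$. By (9) and data processing, the tilt has divergence at least $\delta_x$ from $\nu$. So the dual maximizer $\lambda_\nu$ is at most $\Lambda_0$. We set $\lambda_\nu=0$ when $\delta_x=0$.

For $0<\lambda\le\Lambda_0$, the dual objective is $-\lambda^{-1}[\log(1-\lambda\int\psi_\lambda d\nu)+\delta_x]$. Its derivative with respect to the integral lies in $[1,e^{\Lambda_0}]$. The functions $\psi_\lambda$ are uniformly Lipschitz on $[\theta_-,\theta_+]$. With $W_1$ the Wasserstein distance, it follows that

$$|\mathcal V(\nu')-\mathcal V(\nu)|\le CW_1(\nu,\nu'),\qquad \mathcal V(\nu')-\mathcal V(\nu)\ge\int\psi_{\lambda_\nu}\,d(\nu'-\nu).\tag{13}$$

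The second inequality holds whenever its right side is nonnegative. Both are immediate when $\delta_x=0$. By continuity and monotonicity, action 2 can realize any value in the range of $\mathcal V$, using mean $\theta_-$ on $\mathcal X_-$ and a single mean in $I$ elsewhere.

*The term $\sqrt{t/N}$.* Off $\mathcal X_-$, compare the constant means $\theta_0$ and $\theta_0+c_1\sqrt{t/N}$. For small $c_1$, the data laws have divergence at most $t/10$. Since $\psi_\lambda'$ is bounded below, (13) gives a value gap of order $\sqrt{t/N}$. If $w<C_1t/N$, then $U_{C'}\le C_1\sqrt{t/N}$, and this proves (i).

*The term $U_{C'}$.* Suppose $w\ge C_1t/N$, and let $\mathcal B=\mathcal X_k\setminus\mathcal X_-$. By Lemma 3, $\mathcal X_k$ either misses $\mathcal X_-$ or contains its complement. In both cases $p(\mathcal B)\ge3u_k/4$. Set $\theta_x=\theta_0$ outside $\mathcal B\cup\mathcal X_-$.

Let $\nu=\sum_xp_x[\theta_x]$, so that $V(\pi_1)=\mathcal V(\nu)$, and let $\bar\nu_i$ be the mean of $\nu$ under prior $i$. Take $\mu_0$ to be the arcsine law, which fixes $\bar\nu_0$. Then take $\mu_1$ from Lemma 4 with $\lambda=\lambda_{\bar\nu_0}$. By (13),

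$$g:=\mathcal V(\bar\nu_1)-\mathcal V(\bar\nu_0)\ge u_ke^{-C_2k},$$

where $C_2$ does not depend on $C_1$.

Writing $W_1$ as the $L^1$ distance between distribution functions gives $\mathbb EW_1(\nu,\bar\nu_i)\le\sqrt{ku_k/N}$. Changing $\theta_x$ changes this distance by at most $p_x$. By McDiarmid's inequality, $W_1(\nu,\bar\nu_i)\le3\sqrt{tku_k/N}$ with probability at least $1-e^{-t-5}$. For large $C_1$, (12) and (13) then give

$$|\mathcal V(\nu)-\mathcal V(\bar\nu_i)|\le g/128.\tag{14}$$

By (11) and the testing reduction, $g/4$ is unavoidable. Since $g\ge w\ge U_{C'}$, this proves (i).

**Part (ii).** The hypothesis implies $w\ge C_1t/N$. Take $\mathcal B=\mathcal X_k$, with $\theta_x=\theta_0$ elsewhere. Let $\vartheta_1,\dots,\vartheta_L$ be equally spaced points of $I$, including its endpoints, and let $\ell_i$ be their Lagrange weights at $\theta_-$. Then

$$\sum_i|\ell_i|\le\frac{2^{L-1}}{(L-1)!}\Big(\frac{L-1}{|I|}\Big)^{L-1}\le(2e/|I|)^{L-1}.$$

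The signed measure $\sigma=[\theta_-]-\sum_i\ell_i[\vartheta_i]$ annihilates polynomials of degree less than $L$. Its positive and negative parts have a common mass $\Gamma\in[1,(2e/|I|)^L]$. With $\chi=(1-e^{-\delta_x/2})/2$, set

$$\mu_0=(1-\chi)[\theta_0]+\chi\sigma_-/\Gamma,\qquad \mu_1=(1-\chi)[\theta_0]+\chi\sigma_+/\Gamma.$$

These priors satisfy (11). Under prior 0 all means lie in $I$, so $V(\pi_1)\ge q(\theta_0)$.

Under prior 1, the expected $p$-mass of contexts with mean $\theta_-$ is $u_k\chi/\Gamma$. The expected mass with mean other than $\theta_0$ is at most $\chi$. For large $C_1$, both $w$ and the right side of (12) are at most $u_k\chi/(2\Gamma)$. Hoeffding's inequality therefore gives, with probability at least $1-2e^{-t}$,

$$p\{x:\theta_x=\theta_-\}\ge w,\qquad p\{x:\theta_x=\theta_0\}\ge e^{-\delta_x/2}.$$

Mix the conditional laws of $p$ on these two sets with weights $\tau$ and $1-\tau$, where $\tau=\min\{1,\delta_x/2\}/\log(1/w)$. By convexity, the mixture has divergence at most $\tau\log(1/w)+\delta_x/2\le\delta_x$ from $p$. Hence $V(\pi_1)\le q(\theta_0)-\tau h$.

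A constant mean for action 2 realizes $\bar V=q(\theta_0)-\tau h/2$. So $\tau h/2$ is unavoidable, and $w\ge U_{C'}$ gives (ii).

**Part (iii).** Give every context other than $x$ mean $\theta_0$. At $x$, compare the means $\theta_-$ and $\theta_-+c_1\min\{1,\sqrt{t/m_x}\}$. For small $c_1$, both are below $\theta_0$ and the data laws have divergence at most $t/10$.

In both instances $V(\pi_1)=q(\theta_0)-\tau(q(\theta_0)-q(\theta_x))$, where $\tau$ is the largest mass at $x$ permitted by the context ball. Mixing $p$ with a point mass at $x$ shows that $\tau\ge\min\{1,\delta_x/\log(1/p_x)\}$. Since $q'$ is bounded below, the testing reduction gives (iii), again with a constant mean for action 2.

**Part (iv).** Use the two constructions from (i). In the first, $\mathcal B=\mathcal X\setminus\mathcal X_-$ and $\mu_0,\mu_1$ are point masses. In either case let $g=\mathcal V(\bar\nu_1)-\mathcal V(\bar\nu_0)$.

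Deal the contexts of $\mathcal B$, in decreasing order of mass, cyclically into $t$ blocks. In each block, a fair coin selects one of actions 1 and 2 to have prior $\mu_1$, and the other has prior $\mu_0$. Outside $\mathcal B$, both actions have the fixed means used for action 1 in (i). A policy chooses action 1 or 2 in each block and plays action 1 elsewhere.

For any nonnegative increasing function of $p_x$, each block sum is at most the average block sum plus the largest term. We use this to bound the overlap between the two values of one coin.

- In the first construction, each block has mass at most $2/t$. For small $c_1$, flipping its coin gives a divergence of at most one, and hence overlap at least $1/(2e)$.
- In the second, each block has $\sum_x(m_x/k)^k\le2$. Applying the argument for (11) to both actions gives overlap at least $e^{-1}-e^{-3/2}$.

Both overlaps exceed $1/8$. So in each nonempty block, the learner picks the action with prior $\mu_0$ with probability at least $1/16$. Let $\varphi$ be the fraction of $p(\mathcal B)$ on which it does so. Then $\mathbb E\varphi\ge1/16$, and hence $\Pr(\varphi\ge1/32)\ge1/32$.

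Given the coins, a fixed policy with fraction $\varphi$ has mean law $\varphi\bar\nu_0+(1-\varphi)\bar\nu_1$. By (1), $\mathcal V$ is convex, so its value at this law is at most $\mathcal V(\bar\nu_1)-\varphi g$.

In the second construction, the proof of (14) applies to each policy and its mean law. It holds for all policies at once except with probability $2^te^{-t-5}<1/64$. In the first construction there is no fluctuation. Comparing with the policy that has $\varphi=0$, the regret is at least $g/32-2g/128=g/64$ with probability at least $1/64$. The two bounds on $g$ from (i) give (iv). $\square$

### B.8 Proof of Corollary 1

Here $t=\log(8/\eta)$ is a constant. Take $S_0\ge\max\{t,2/\kappa\}$.

**Part (a).** Hölder's inequality and (6) give

$$u_k\le\frac{kS}N\Big(\frac tS\Big)^{1/k}.\tag{15}$$

Since $ck/2+\log(S/t)/k\ge\sqrt{2c\log(S/t)}$, we obtain

$$U_c\le\frac SN\,e^{-\sqrt{2c\log(S/t)}}\sum_{k\ge1}ke^{-ck/2}.$$

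Theorems 1 and 2 now give both upper bounds. For the second, we also use $\log(N/S)+\sqrt{\log S}\le\log N$.

For the lower bounds, let $k=\lceil\sqrt{\log S}\rceil$. Give $\lfloor S/2\rfloor$ contexts mass $(t/S)^{1/k}/(2N)$ each, and spread the remaining mass equally over the others. The first group has total mass at most $1/4$. The other contexts are strictly heavier, and each has mass at most $2/S\le\kappa$.

In the first group, $F(x)/p_x=\lfloor S/2\rfloor$ and $m_x^k\le t/S$, so the group lies in $\mathcal X_k$. Therefore

$$U_{C'}\ge\frac S{6N}\,e^{-C'k}(t/S)^{1/k}\ge\frac SN\,e^{-C\sqrt{\log S}}.$$

For large $S_0$, this is at least $C't/N$. Parts (i) and (ii) of Theorem 3 complete the proof of (a).

**Part (b).** Since $D(x)\ge m_x$, the first hypothesis gives $U_c\le N^{-1/2}$.

For uniform $p$, put $m=N/S=o(\log N)$. Fix $a>0$ and let $k=\lceil a\log N\rceil$. Then $k/m\to\infty$, so for large $N$,

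$$S(m/k)^k\le N(m/k)^{k-1}\le1.$$

Thus $D(x)\le k$ for all $x$. As $a$ is arbitrary, $U_{C'}\ge N^{-o(1)}$, and Theorem 3(i) applies.

**Part (c).** For every $k$, (15) gives $U_c\le u_k+e^{-ck}\le ktS^{1-1/k}/N+e^{-ck}$. This yields the stated sample size.

If $p$ is uniform and $S\ge N^{1+a}$, then $m_x\le S^{-a/(1+a)}$. Hence $D(x)\le\lceil(1+a)/a\rceil$ for all $x$, and Theorem 3(i) gives a constant lower bound. $\square$
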